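# Positional Encoding Decides Linear Mode Connectivity in Attention: Loss Barriers That No Alignment Can Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary positional encoding (RoPE) shrinks the query–key symmetry group of an attention head from dimension $d_h^2$ to dimension $d_h$. We prove that this can destroy linear mode connectivity. We consider a multihead softmax attention layer fitted to a teacher on Gaussian tokens. With absolute encodings, any two near-optimal layers can be aligned so that the segment between them has small loss, uniformly in the dimension. With RoPE, the same high-rank teachers have exponentially many global minimizers, pairwise separated by a constant barrier under every alignment. On a class of lookup tasks, no rotation-equivariant training algorithm avoids these barriers, and this includes SGD from a Gaussian initialization. At width $d$, with $d^2\ll N\ll d^3$ noisy examples, both architectures can learn the task, but independent runs are connected only under absolute encodings. The obstruction applies to every relative encoding whose query–key symmetry group has dimension at most $ck^2$, where $k$ is the rank of the lookup. For RoPE this order is optimal.

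## 1. Introduction

When an alignment algorithm leaves a loss barrier between two trained networks, there are two explanations: the algorithm missed a good alignment, or none exists. Experiments can rarely distinguish them.

**Linear Mode Connectivity.** Two parameter vectors exhibit *linear mode connectivity* (LMC) if the loss stays low on the segment between them (Frankle et al., 2020). Entezari et al. (2022) conjectured that independent SGD solutions of wide networks have this property once symmetries are factored out. Ferbach et al. (2024) proved it for two-layer mean-field networks. In the other direction, Ainsworth et al. (2023) built small perceptrons that no permutation connects, and Zhao et al. (2025) produced large barriers by rescaling a minimizer along its own orbit. Neither gives an obstruction for trained attention layers that survives their continuous symmetries.

**Positional Encoding and Functional Equivalence.** Absolute positional encodings (APEs) shift the tokens (Vaswani et al., 2017), whereas RoPE rotates queries and keys (Su et al., 2024). Tran et al. (2025) determined the generic symmetries of vanilla attention. Tran et al. (2026) showed that APEs keep these symmetries, while RoPE replaces the query–key group $\mathrm{GL}(d_h)$ by $(\mathbb C^\times)^{d_h/2}$. Later work treats recovery from queries (Kim & Kim, 2026) and deep decoders (Konda, 2026).

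**Alignment Algorithms.** Transformers have been aligned by matching weights and by optimizing the interpolation loss (Theus et al., 2025; Tran et al., 2026; Li & Shen, 2026). These methods give upper bounds on the optimal barrier. Tran et al. (2026) report that connectivity depends on the encoding, and they ask for a framework in which its existence or non-existence can be proved. The closest idea to ours is due to Bürgin et al. (2026): a symmetry removed from an architecture may survive on the data. They study its effect on merging without alignment.

**Contribution.** We answer the question of Tran et al. (2026) for one multihead layer in a teacher–student model. To our knowledge, these are the first barrier lower bounds for trained attention that hold over its whole non-compact symmetry group.

1. Section 2 defines the model, its symmetries and the task.
2. Section 3 shows that all good solutions are connected under APEs, while RoPE has exponentially many pairwise disconnected ones.
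3. Section 4 presents the main result: independent runs of any equivariant learner are disconnected when the symmetry group is small.
4. Section 5 gives the tools. These include a dimension-free form of the linear independence of attention heads, and a least-squares certificate for the absence of LMC.

All proofs are in the Appendix.

## 2. Parameter Space and Learning Task

**Multihead Attention.** Fix $L\ge3$ and $\kappa\ge1$. An input is $\mathbf x=(x_0,\dots,x_L)$, where $x_0\in\mathbb R^d$ is the current token and $x_r$ lies $r$ positions earlier. The window $W$ is either *masked*, $W=\{1,\dots,L\}$, or *unmasked*, $W=\{0,\dots,L\}$. A layer with $H$ heads has parameters $\theta=(Q_i,K_i,V_i,O_i)_{i=1}^H\in(\mathbb R^{d\times d_h})^{4H}$ and computes

$$f_\theta(\mathbf x)=\sum_{i}\sum_{r\in W}\operatorname{softmax}_{r\in W}\big(x_0^\top M_{i,r}x_r\big)\,B_ix_r,\qquad M_{i,r}=Q_iR_rK_i^\top,\quad B_i=O_iV_i^\top. \tag{1}$$

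The tokens are independent, with $x_r\sim\mathcal N(p_r,I_d)$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

**Positional Encoding.** An *APE* has $R_r=I$ and $\|p_r\|\le\kappa$. This includes the absence of any encoding. A *relative encoding* has $p_r=0$ and arbitrary fixed matrices $R_r\in\mathbb R^{d_h\times d_h}$. *RoPE* is the case $R_r=R^r$, where $R$ rotates $d_h/2$ coordinate planes by distinct angles $\varphi_j\in(0,\pi)$.

**Symmetry Group.** Let $\mathcal A$ be the algebra of matrices commuting with every $R_r$, and let $D=\dim\mathcal A$. The group $G$ permutes the heads and acts on each head by

$$(Q,K,V,O)\mapsto(QU,\ KU^{-\top},\ V\tilde U,\ O\tilde U^{-\top}),\qquad U\in\mathcal A\cap\mathrm{GL}(d_h),\quad \tilde U\in\mathrm{GL}(d_h).$$

For APEs, $G=G_{\rm Att}$ and $D=d_h^2$. For RoPE, $G=G_{\rm RoPE}$ and $D=d_h$. For generic weights, these groups account for all functional equivalence of self-attention on sequences of arbitrary length (Tran et al., 2026, Theorems 2.1 and 4.2). This fact motivates the choice of $G$, but our proofs do not use it.

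**Teacher.** The target $f^*$ has the form (1), with $h$ heads and matrices $M_j^*,B_j^*$ that do not depend on $r$. We always assume

$$\kappa^{-1}\le\|M_j^*\|,\|B_j^*\|\le\kappa,\qquad \|M_j^*\pm M_{j'}^*\|\ge\kappa^{-1}\quad(j\ne j').$$

For the unmasked window we also assume $|\operatorname{tr}M_j^*|\le\kappa$. Thus the heads are distinct and their scores have order one. The loss is $\mathcal L(\theta)=\mathbb E\|f_\theta(\mathbf x)-f^*(\mathbf x)\|^2$.

**Optimal Barrier.** Define

$$\Lambda(\theta^A,\theta^B)=\inf_{g\in G}\ \max_{t\in[0,1]}\ \mathcal L\big((1-t)\theta^A+t\,g\theta^B\big).$$

The usual barrier subtracts the interpolated endpoint losses. Its infimum over $G$ therefore lies between $\Lambda-\max\{\mathcal L(\theta^A),\mathcal L(\theta^B)\}$ and $\Lambda$. Since $G$ acts linearly, transforming both endpoints gives the same infimum.

## 3. How Positional Encoding Alters Linear Mode Connectivity

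### 3.1 Absolute Positional Encoding

**Theorem 3.1.** *Consider an APE, the masked window and $H=h$. For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta,L,h,\kappa$, such that*

$$\mathcal L(\theta^A),\ \mathcal L(\theta^B)\le\varepsilon\quad\Longrightarrow\quad\Lambda(\theta^A,\theta^B)\le\eta .$$

*In particular, $\Lambda=0$ for any two layers of zero loss.*

The proof is in Appendix D. It needs no assumption on the size of the weights or on how they were obtained.

### 3.2 Rotary Positional Encoding

**Theorem 3.2.** *There is $c>0$, depending only on $L,h,\kappa$, with the following property. Consider RoPE with $H=h$ and either window. Assume that*

**1.** *$\operatorname{rank}M_j^*\le d_h/(2L+2)$ and $\operatorname{rank}B_j^*\le d_h$ for all $j$; and*

**2.** *for some $k$ with $d_h\le ck^2$, the $k$-th largest singular value of $M_1^*$ is at least $1/(\kappa\sqrt k)$.*

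*Then there are $\lfloor e^{ck^2}\rfloor$ layers of zero loss, any two of which satisfy $\Lambda\ge c$.*

The proof is in Appendix E.1.

**Remark 3.3.** A RoPE head must choose a basis of its query space and distribute it among the rotary planes. The loss on a finite context does not depend on this choice. Under an APE, changing the basis is a parameter symmetry. Under RoPE it is not, and the theorem shows that the remaining symmetries cannot compensate.

## 4. Loss Barriers Between Independently Trained Layers

Theorem 3.2 leaves open whether training selects mutually connected solutions. We now show that it need not, for reasons that do not depend on the dynamics.

### 4.1 General Relative Encodings

**Equivariant Learners.** A *learner* is a randomized map from $N$ independent examples $(\mathbf x,\ f^*(\mathbf x)+\sigma\xi)$ to parameters $\theta$. Here $\sigma>0$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $\mathbf x$. For $\Omega\in\mathrm O(d)$, put $\Omega\theta=(\Omega Q_i,\Omega K_i,\Omega V_i,O_i)_i$.

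The learner is *equivariant* if applying $\Omega$ to all input tokens changes the law of its output from that of $\theta$ to that of $\Omega\theta$. SGD from a Gaussian initialization is equivariant for every schedule, batch size, momentum and weight decay. So are Langevin dynamics and Muon. The use of this property for lower bounds goes back to Ng (2004).

**Lookup Tasks.** The teacher contains a *lookup of rank $k$* if there are $2k$ orthonormal vectors $u_1,\dots,u_k,v_1,\dots,v_k$ such that

$$M_1^*=\sum_{a=1}^ks_au_av_a^\top+M^\circ,\qquad \frac{\kappa}{\sqrt k}\ge s_1\ge\dots\ge s_k\ge\frac1{\kappa\sqrt k},$$

and nothing else in the teacher reads these directions. Precisely, the matrices $M^\circ$ and $M_j^*$ for $j\ge2$, their transposes, and all $B_j^*$ annihilate every $u_a$ and $v_a$. Each token thus has a query slot and a key slot, which one head compares.

The *spread* is $\Delta=\sqrt k\,(s_1-s_k)\le\kappa$. For $\gamma\in\mathrm O(k)$, let $\Omega_\gamma$ act by $\gamma$ in each of the bases $(u_a)$ and $(v_a)$, and fix their orthogonal complement.

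**Theorem 4.1.** *There are $c,C>0$, depending only on $L,h,H,\kappa$, with the following property. Consider any relative encoding and either window. Assume that*

**1.** *the teacher contains a lookup of rank $k$ and spread $\Delta$; and*

**2.** *$D\le ck^2$.*

*Let $\theta^A,\theta^B$ come from independent runs of an equivariant learner on independent samples of size $N$. Then*

$$\mathbb P\big(\Lambda(\theta^A,\theta^B)<c\big)\le C\left(\frac{N\Delta^2(D+k)}{\sigma^2k^4}+\frac1k\right).$$

*If $\Delta=0$, the probability is at most $e^{-ck^2}$. This last bound holds for any independent $\theta^A,\theta^B$ such that the law of $\theta^B$ is invariant under all $\Omega_\gamma$ with $\gamma\in\mathrm{SO}(k)$.*

The proof, in Appendix E.2, compares the teacher with a nearby one whose singular values are constant on blocks. Rotations within the blocks preserve the nearby task, so they randomize the learner's output. A group of dimension $D$ cannot undo them. The sample carries too little information about the difference between the two teachers to change this conclusion.

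When $\Delta=0$, no amount of data helps. The theorem then also covers gradient descent on the population loss for any length of time, and Gibbs distributions with weight decay at any temperature.

### 4.2 The Case of RoPE

Call a learner *consistent* if its loss tends to zero in probability.

**Corollary 4.2.** *Fix $L,h,\kappa,\sigma$, take $H=h$ and the masked window, and let $d=hd_h\to\infty$. Suppose the teacher satisfies assumption 1 of Theorem 3.2 and contains a lookup of rank $k\ge d/\kappa$. Let $N/d^2\to\infty$ and $N/d^3\to0$. Then:*

**1.** *Both APEs and RoPE admit consistent learners, and the one for RoPE can be chosen equivariant.*

**2.** *Under an APE, for every consistent learner, the optimal barrier between two runs tends to zero in probability.*

**3.** *Under RoPE, for every consistent equivariant learner, the optimal barrier between independent runs exceeds a positive constant with probability tending to one.*

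For example, the hypotheses hold, for a suitable $\kappa$, when the $h$ heads perform lookups on disjoint query, key and value slots of dimension $\lfloor d_h/(2L+2)\rfloor$.

The next result shows that assumption 2 of Theorem 4.1 has the right order.

**Proposition 4.3.** *Consider RoPE with $h=H=1$, a lookup with $\Delta=0$ and $M^\circ=0$, and $\operatorname{rank}B_1^*\le d_h$. Suppose $d_h\ge2(L+1)(k^2+k)$. For every $\eta>0$ there is $\theta$ such that $\Lambda(\Omega_\gamma\theta,\Omega_{\gamma'}\theta)\le\eta$ for all $\gamma,\gamma'\in\mathrm O(k)$.*

**Remark 4.4.** Adam is equivariant only under signed permutations of the coordinates. Appendix E.5 gives a weaker bound that covers it, for alignments of bounded norm.

## 5. A Certificate Against All Matching Algorithms

**Quantitative Independence of Heads.** Tran et al. (2026, Theorem 4.1) prove that distinct heads cannot cancel exactly. An alignment can make the interpolated weights arbitrarily large, so we must also exclude approximate cancellation, uniformly in the weights.

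**Theorem 5.1.** *Let $f$ have the form (1), with heads $0,\dots,n$ and arbitrary matrices $M_{i,r},B_i\in\mathbb R^{d\times d}$. Let $\delta>0$. Assume that*

**1.** *$M_{0,r}=M_0$ for all $r$, with $\kappa^{-1}\le\|M_0\|\le\kappa$, and $|\operatorname{tr}M_0|\le\kappa$ if the window is unmasked; and*

**2.** *$\|M_{i,1}-M_0\|\ge\delta$ and $\|M_{i,1}+M_0\|\ge\delta$ for all $i\ge1$.*

*Then $\mathbb E\|f(\mathbf x)\|^2\ge c\|B_0\|^2$, where $c>0$ depends only on $n,L,\kappa,\delta$. If the window is masked and no $M_{i,r}$ depends on $r$, the second inequality in assumption 2 can be dropped.*

**The Certificate.** Suppose an alignment matches head $i$ of $\theta^A$ with head $j$ of $\theta^B$, using $U\in\mathcal A$. Along the segment,

$$M_{i,r}(t)=(1-t)^2M^A_{i,r}+t^2M^B_{j,r}+t(1-t)\,\Xi_{i,r},\qquad \Xi_{i,r}=Q_j^BUR_r(K_i^A)^\top+Q_i^AR_rU^{-1}(K_j^B)^\top. \tag{2}$$

The cross term $\Xi_{i,1}$ lies in a linear space of dimension at most $2D$, namely

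$$\mathcal S_{ij}=\big\{Q_j^BUR_1(K_i^A)^\top+Q_i^AR_1U'(K_j^B)^\top:\ U,U'\in\mathcal A\big\}.$$

**Corollary 5.2.** *For every $\delta>0$ there is $c=c(\delta,L,h,H,\kappa)>0$ such that, if $\operatorname{dist}(M_1^*,\mathcal S_{ij})\ge\delta$ for all $i,j$, then $\Lambda(\theta^A,\theta^B)\ge c$.*

The hypothesis can be checked by solving $H^2$ linear least-squares problems.

**Randomly Rotated Cross Terms.** The following theorem supplies that hypothesis. It places no bound on the matrices involved.

**Theorem 5.3.** *For every $\eta\in(0,1)$ there are $c_0,m_0>0$ with the following property. Let $m\ge m_0$ and $\nu\ge1$. Let $\mathcal S$ be a linear space of tuples $(X_b,Y_b)_{b=1}^\nu$ of real $m\times m$ matrices, with $\dim\mathcal S\le c_0\nu m^2$. Let $\gamma_1,\dots,\gamma_\nu$ be independent and Haar distributed on $\mathrm{SO}(m)$.*

*With probability at least $1-e^{-c_0\nu m^2}$, for every element of $\mathcal S$, the matrices $Z_b=\gamma_bX_b+Y_b\gamma_b^\top$ satisfy*

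$$|\operatorname{tr}Z_b|\le\eta\sqrt m\,\|Z_b\| \tag{3}$$

*for all but at most $\eta\nu$ indices $b$.*

**Remark 5.4.** At the level of scores the obstruction is explicit. Suppose both matched heads equal $sI$ on a block. By (2), the midpoint equals $sI/2+Z/4$ there, where $Z$ is the block of the cross term. By (3), its relative error is at least $\frac12\sqrt{1-\eta^2}$. In this norm, no alignment does appreciably better than doubling the softmax temperature.

## 6. Conclusion

**Conclusion.** On the same task, and with the same numbers of parameters and examples, changing the positional encoding can turn LMC from true to false. The relevant quantity is the dimension of the query–key symmetry group, compared with the squared rank of the task.

**Limitation and Future Work.** Our results concern one layer, Gaussian tokens and squared loss. The barrier constant comes from a compactness argument. It is independent of the dimensions, but it is not explicit and depends on $L$ and the numbers of heads.

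Theorem 3.1 uses the masked window and $H=h$. Its uniformity also needs bounded positional vectors, so sinusoidal vectors must be normalized. Theorem 4.1 does not cover runs that share an initialization or a finite dataset, since shared randomness can select a common basis.

We do not prove that SGD is consistent, only that it meets a barrier whenever it is. Whether the exponent $3$ in Corollary 4.2 is optimal, and whether depth can remove the obstruction, remain open.

---

# Appendix

## A. Organization and Conventions

Appendices B and C prove the results of Section 5. Appendix D treats absolute encodings, and Appendix E treats relative ones.

Unless stated otherwise, constants depend only on $L$, $\kappa$, the numbers of heads and the tolerances in the statement being proved. We use two elementary estimates.

**Lemma A.1.** *(a) For maps $f,f'$ of the form (1) with the same number of heads,*

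$$\|f-f'\|_{L^2}\le C\sum_i\Big[\|B_i-B_i'\|+\|B_i'\|\Big(\max_r\|M_{i,r}-M'_{i,r}\|+|\operatorname{tr}(M_{i,0}-M'_{i,0})|\Big)\Big].$$

*The trace term is absent for the masked window.*

*(b) If $g$ is a standard Gaussian vector, $A\neq0$ a matrix and $b$ a vector, then $\mathbb P(\|Ag+b\|\le\eta\|A\|)\le2\eta$.*

*Proof.* (a) First replace $B_i$ by $B_i'$, using that softmax weights are at most one. Then replace the scores, using that softmax is 1-Lipschitz. Cauchy–Schwarz reduces the claim to $L^4$ norms of Gaussian polynomials of degree at most two, which are comparable to their $L^2$ norms.

(b) We have $\mathbb Ee^{-t\|Ag+b\|^2/2}\le\det(I+tA^\top A)^{-1/2}\le(t\|A\|^2)^{-1/2}$. Apply Markov's inequality with $t=(\eta\|A\|)^{-2}$. ∎

## B. Quantitative Independence of Attention Heads

Write $\operatorname{sig}(z)=e^z/(1+e^z)$. The norm of an affine function of one variable is the Euclidean norm of its coefficients.

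### B.1 Proof of Theorem 5.1

We restrict $f$ to a line and apply Lemma B.1 below. We may assume $B_0\ne0$.

**Step 1: the line.** Put $w_i=M_{i,1}^\top x_0$. Given $x_0$, draw $e$ uniformly from the unit sphere of $\operatorname{span}(w_0,\dots,w_n)$, independently of the other tokens. Set $\tau=e^\top(x_1-p_1)$ and $y=x_1-\tau e$. Then $\tau$ is standard Gaussian and independent of $\mathcal F=(e,y,(x_r)_{r\ne1})$.

Let $z_i$ be the average of the $x_r$, $r\in W\setminus\{1\}$, with weights proportional to $\exp(x_0^\top M_{i,r}x_r)$. Define

$$\ell_i(\tau)=w_i^\top(y+\tau e)-\log\sum_{r\in W\setminus\{1\}}e^{x_0^\top M_{i,r}x_r},\qquad q_i(\tau)=B_i(y+\tau e-z_i).$$

These affine functions are determined by $\mathcal F$, and

$$f(\mathbf x)=\sum_iB_iz_i+\sum_iq_i(\tau)\operatorname{sig}(\ell_i(\tau)).$$

**Step 2: non-degeneracy.** We claim that, for a large constant $T$, with probability at least $1/2$,

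$$\|\ell_0\|\le T,\qquad|\ell_0'|\ge1/T,\qquad\|\ell_i\pm\ell_0\|\ge1/T\ \ (i\ge1),\qquad\|q_0\|\ge\|B_0\|/T. \tag{4}$$

The variables $\tau$ and $\|w_0\|$, and all scores of head $0$, have bounded second moments. This gives the first inequality with probability close to one.

By Lemma A.1(b), the norms of $w_0$ and of $w_i\pm w_0$ are bounded below with probability close to one. Since $e$ is uniform in a space of dimension at most $n+1$, the same holds for the absolute values of their inner products with $e$. These inner products are the slopes of $\ell_0$ and $\ell_i\pm\ell_0$.

Finally, $q_0(\tau)=B_0(x_1-z_0)$, and $z_0$ is independent of $x_1$. Lemma A.1(b) and the bound $\|q_0(\tau)\|\le(1+|\tau|)\|q_0\|$ give the last inequality.

**Step 3: integration.** The event (4) depends only on $\mathcal F$. The density of $\tau$ is bounded below on $[0,1]$. On (4), Lemma B.1 therefore gives $\mathbb E[\|f\|^2\mid\mathcal F]\ge c\|B_0\|^2$. This proves the first assertion.

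**Step 4: the sign.** Now let the window be masked and $M_{i,r}=M_i$. Fix a small constant $\delta'>0$. If $\|M_i+M_0\|\ge\delta'$, Step 2 applies to head $i$.

Otherwise, with probability at least $1-C\delta'^2$, we have $|x_0^\top(M_i+M_0)x_r|\le1/4$ for all $r\in W$. Cauchy–Schwarz, applied to the two sums of exponentials, then gives

$$\ell_i(\tau)+\ell_0(\tau)\le\tfrac12-2\log(L-1)<-\tfrac12 .$$

Hence $\|\ell_i+\ell_0\|\ge1/(2+2|\tau|)$. So (4) still holds with probability at least $1/2$, and Step 3 applies. ∎

### B.2 Proof of Corollary 5.2

Apply Theorem 5.1 to $f^*-f_\theta$, with a teacher head as head $0$. For every $\delta'\in(0,1/\kappa]$ we obtain $c>0$ such that

$$\mathcal L(\theta)<c\quad\Longrightarrow\quad\text{for each }j\text{ there are a head }i\text{ and a sign with }\|M_{i,1}\mp M_j^*\|<\delta'. \tag{5}$$

Suppose an aligned segment has loss below $c$ throughout. Apply (5) with $j=1$ at $4H+1$ equally spaced times. Three of these times share the same head and sign. By (2),

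$$M_{i,1}(t)\mp M_1^*=(1-t)^2\big(M_{i,1}(0)\mp M_1^*\big)+t^2\big(M_{i,1}(1)\mp M_1^*\big)+t(1-t)\big(\Xi_{i,1}\mp2M_1^*\big).$$

Lagrange interpolation at the three times bounds each coefficient of this quadratic by $CH^2\delta'$. For small $\delta'$ we get

$$\big\|\tfrac12\Xi_{i,1}\mp M_1^*\big\|<\delta. \tag{6}$$

This contradicts the hypothesis on the distances. ∎

### B.3 A Lemma Concerning Sums of Sigmoids

Identifying sigmoids by their complex poles is classical (Fefferman & Markel, 1993). Here we need a bound that is uniform over unbounded coefficients and slopes.

**Lemma B.1.** *For all $n$ and $T$ there is $c>0$ with the following property. Let $\ell_0,\dots,\ell_n$ be real affine functions satisfying the first three conditions in (4). Then all affine maps $q,q_0,\dots,q_n:\mathbb R\to\mathbb R^d$ satisfy*

$$\int_0^1\Big\|q+\sum_{i=0}^nq_i\operatorname{sig}(\ell_i)\Big\|^2d\tau\ge c\|q_0\|^2 .$$

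*Proof.* Summing over coordinates reduces the claim to $d=1$. If it fails, there is a sequence of such sums $F$ with $\|q_0\|=1$ and $F\to0$ in $L^2[0,1]$. We suppress the sequence index and pass to subsequences freely.

**Step 1: grouping.** Among $n+2$ equal subintervals of $[0,1]$, there is one, $J$, on which no $\ell_i$ changes sign. We may take $J$ fixed. Since $\operatorname{sig}(-z)=1-\operatorname{sig}(z)$, we may assume $\ell_i\le0$ on $J$.

Write $e^{\ell_i}=a_ie^{\lambda_i\tau}$. We may assume that each $\lambda_i$ converges in $[-\infty,\infty]$. When the limit is finite, $a_i$ is bounded, and we may assume that it converges too. Split $F$ into the following groups:

- $F^+$ and $F^-$ collect the terms with $\lambda_i\to+\infty$ and $\lambda_i\to-\infty$.
- For each non-constant affine function $\ell$ that occurs as a limit, $F^\ell$ collects the terms with $\ell_i\to\ell$.
- $F^\circ$ collects $q$ and the remaining terms. For these, $a_i\to0$ or $\lambda_i\to0$.

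The functions $\ell$ and $-\ell$ cannot both occur, since both would be non-positive on $J$. The term $i=0$ is alone in its group, and its norm in $L^2(J)$ is bounded below. Divide everything by the largest $L^2(J)$ norm of a group. Then still $F\to0$, every group has norm at most one, and some fixed group has norm one.

A group with index set $I$ has the form $P/\prod_{i\in I}(1+e^{\ell_i})$. The denominator lies in $[1,2^{n+1}]$ on $J$. The numerator is

$$P=\sum_{S\subseteq I}P_S(\tau)\,e^{\lambda_S\tau},\qquad\lambda_S=\sum_{i\in S}\lambda_i,$$

with affine $P_S$. The empty set occurs only for $F^\circ$. Products over $S$ below run over the same range as this sum.

**Step 2: bounded slopes.** For $F^\circ$ and $F^\ell$, the numerator solves $\prod_S(\partial_\tau-\lambda_S)^2P=0$. The coefficients of this equation converge. Its fundamental solutions therefore converge uniformly on $J$ to a linearly independent family. As $P$ is bounded in $L^2(J)$, a subsequence converges uniformly to a solution of the limiting equation.

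The denominator of $F^\circ$ tends to a positive constant, so the limit of $F^\circ$ is entire. The limit of $F^\ell$ has the form $\sum_{u=1}^{|I|}\pi_u(\tau)e^{u\ell}/(1+e^\ell)^{|I|}$, with polynomials $\pi_u$. This is a polynomial in $\operatorname{sig}(\ell)$ without constant term, whose coefficients are polynomials in $\tau$. If it is nonzero, it has a pole at all but finitely many points where $\ell(\tau)\in\mathrm i\pi(2\mathbb Z+1)$.

**Step 3: unbounded slopes.** Fix $s>0$ and let $\mathsf TP(\tau)=P(\tau+s)$. The numerator of $F^+$ satisfies $\prod_S(1-e^{-\lambda_Ss}\mathsf T)^2P=0$. Hence

$$P(\tau)=\sum_{u=1}^{2^{n+2}}c_uP(\tau+us),\qquad c_u\to0.$$

Since $s$ is arbitrary, $F^+\to0$ in $L^2$ outside any neighborhood of the right endpoint of $J$. Likewise $F^-\to0$ outside any neighborhood of the left endpoint.

By Step 2 and $F\to0$, the sum $F^++F^-$ converges in $L^2(J)$. Its limit must therefore be zero. Considering the two halves of $J$ separately gives $F^\pm\to0$ in $L^2(J)$.

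**Step 4: poles.** The limits from Step 2 now sum to zero, as meromorphic functions. Suppose some $F^\ell$ has a nonzero limit, and choose such an $\ell$ of largest absolute slope. For each large prime $p$, this limit has a pole at the point where $\ell(\tau)=\mathrm i\pi p$.

Any other such function is $\alpha\ell+\beta$, with real $\beta$ and $0<|\alpha|\le1$. Its group can have a pole at that point only if $\beta=0$ and $p\alpha\in\mathbb Z$. Then $|\alpha|<1$, because $\pm\ell$ are excluded, so this happens for at most one prime. Some pole therefore does not cancel, which is impossible.

Thus every $F^\ell$ tends to zero, and so does $F^\circ$. This contradicts the normalization in Step 1. ∎

## C. Randomly Rotated Cross Terms

We use the following inequality (Meckes, 2019, Theorem 5.17). If $F$ is $\lambda$-Lipschitz on $\mathrm{SO}(m)^\nu$ for the Euclidean metric, then under Haar measure

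$$\mathbb P(F\ge\mathbb EF+s)\le\exp\big(-(m-2)s^2/(24\lambda^2)\big). \tag{7}$$

For a square matrix $X$, let $\Pi(X)$ be the orthogonal projector onto its graph:

$$\Pi(X)=\begin{bmatrix}I\\X\end{bmatrix}(I+X^\top X)^{-1}\begin{bmatrix}I&X^\top\end{bmatrix}.$$

### C.1 Proof of Theorem 5.3

We replace the unbounded matrices by their graph projectors, which admit a small net. Write $\overline{\operatorname{tr}}=m^{-1}\operatorname{tr}$ and $\|\cdot\|_2=m^{-1/2}\|\cdot\|$. Put $T=\nu m^2$, $\delta=\eta^2/4$ and $s=\eta\delta/40$.

**Step 1: two bounded statistics.** Consider one block, with $Z=\gamma X+Y\gamma^\top$. Let $P=\Pi(X)$ and $P'=\Pi(Y^\top)$, with $m\times m$ blocks $P_{ab}$ and $P'_{ab}$. Let $\Gamma=\begin{bmatrix}0&\gamma\\\gamma^\top&0\end{bmatrix}$, and define

$$\Phi=\overline{\operatorname{tr}}\big(P'_{11}\gamma P_{21}+P'_{12}\gamma^\top P_{11}\big),\qquad\Psi=\overline{\operatorname{tr}}\big(P'\Gamma P\Gamma\big).$$

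Since $Z=\begin{bmatrix}I&Y\end{bmatrix}\Gamma\begin{bmatrix}I\\X\end{bmatrix}$, we have

$$\Phi=\overline{\operatorname{tr}}(P'_{11}ZP_{11}),\qquad\Psi=\big\|(P'_{11})^{1/2}ZP_{11}^{1/2}\big\|_2^2\le\|Z\|_2^2. \tag{8}$$

Let $\alpha=\overline{\operatorname{tr}}P_{22}=\overline{\operatorname{tr}}(I-P_{11})$, and define $\beta$ from $P'$ in the same way. For $m\ge3$, we have $\mathbb E\gamma=0$, $\mathbb E\gamma A\gamma^\top=\overline{\operatorname{tr}}(A)I$ and $\mathbb E\gamma A\gamma=A^\top/m$. Expanding the blocks gives

$$\mathbb E\Phi=0,\qquad\mathbb E\Psi\ge\alpha+\beta-2\alpha\beta-2/m. \tag{9}$$

Set $\epsilon=|\Phi|+|\Psi-\mathbb E\Psi|$. All factors above have operator norm at most one, and $\|P\|=\|P'\|=\sqrt m$. Hence $\epsilon$ is $(5/\sqrt m)$-Lipschitz in $\gamma$. It changes by at most $4(\|P-\tilde P\|+\|P'-\tilde P'\|)/\sqrt m$ when the projectors are replaced by $\tilde P,\tilde P'$. By (7) applied to $\pm\Phi$ and $\pm\Psi$, we have $\mathbb E\epsilon\le C/m\le s$ for large $m_0$.

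Let $\bar\epsilon$ be the average of $\epsilon$ over the $\nu$ blocks. It is $(5/\sqrt{\nu m})$-Lipschitz in $(\gamma_b)$. For fixed projectors and $m\ge4$, (7) gives

$$\mathbb P(\bar\epsilon>2s)\le e^{-s^2T/1200}. \tag{10}$$

**Step 2: uniformity.** Allow each block its own scale $t_b\in\mathbb R$. The matrix $\bigoplus_b(t_bX_b\oplus t_bY_b^\top)$ has size $n=2\nu m$. Its entries are quadratic polynomials in $p=\dim\mathcal S+\nu$ variables, and $p\le(c_0+m_0^{-2})T$.

Let $\mathcal R=\binom{4T+p}{p}$. Since $\log\mathcal R\le p\log(e(4T+p)/p)$, we can take $c_0$ small and $m_0$ large so that $\log(2\mathcal R)\le s^2T/2400$. We also require $c_0\le s^2/2400$.

By Lemma C.1 with $j=m$, the graph projectors of these matrices have a net of radius $s\sqrt n$ and size at most $2\mathcal R$. Up to a reordering of coordinates, each is the direct sum of the projectors of its blocks. By Step 1 and Cauchy–Schwarz, passing to the nearest net point changes $\bar\epsilon$ by at most $8s$.

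A union bound in (10) now shows that, with probability at least $1-e^{-c_0T}$,

$$\bar\epsilon\le10s\quad\text{for every element of }\mathcal S\text{ and all scales }(t_b). \tag{11}$$

**Step 3: choice of scales.** Assume (11), and fix an element of $\mathcal S$. Inequality (3) is unchanged by rescaling a block.

If $\operatorname{rank}X_b+\operatorname{rank}Y_b\le\delta m$, then $\operatorname{rank}Z_b\le\delta m$, and (3) holds by Cauchy–Schwarz. In every other block, $\alpha+\beta$ increases continuously from $0$ to $(\operatorname{rank}X_b+\operatorname{rank}Y_b)/m>\delta$ as $t_b$ grows. Rescale these blocks so that $\alpha+\beta=\delta$.

By (11), at most $40s\nu/\delta=\eta\nu$ blocks have $\epsilon>\delta/4$. In any other rescaled block, (8) and (9) give, for $m\ge8/\delta$,

$$\|Z\|_2^2\ge\delta-\delta^2/2-2/m-\delta/4\ge\delta/4 .$$

Thus $|\Phi|\le\delta/4\le\frac12\sqrt\delta\,\|Z\|_2$. Also $\|I-P_{11}\|_2^2\le\alpha$ and $\|I-P'_{11}\|_2^2\le\beta$, so

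$$|\overline{\operatorname{tr}}Z-\Phi|\le\|I-P_{11}P'_{11}\|_2\,\|Z\|_2\le(\sqrt\alpha+\sqrt\beta)\|Z\|_2\le\sqrt{2\delta}\,\|Z\|_2 .$$

Hence $|\overline{\operatorname{tr}}Z|\le2\sqrt\delta\,\|Z\|_2=\eta\|Z\|_2$, which is (3). ∎

### C.2 A Lemma Concerning Graphs of Matrices

The proof uses the standard tensor-power and rank argument for almost orthogonal vectors (see Alon, 2009).

**Lemma C.1.** *Let $X:\mathbb R^p\to\mathbb R^{n\times n}$ have polynomial entries of degree at most two. Let $j\ge1$ be an integer and $\mathcal R=\binom{2jn+p}{p}$. Suppose $2\mathcal R\le e^{js^2n/2}$. Then any set of projectors $\Pi(X(\xi))$ at mutual distance more than $s\sqrt n$ has at most $2\mathcal R$ elements.*

*Proof.* Let $\phi(\xi)$ be the vector of maximal minors of $\begin{bmatrix}I\\X(\xi)\end{bmatrix}$, and put $\hat\phi=\phi/\|\phi\|$. If two graphs have principal angles $\vartheta_a$, the Cauchy–Binet formula gives

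$$\langle\hat\phi,\hat\phi'\rangle^2=\prod_a\cos^2\vartheta_a\le e^{-\sum_a\sin^2\vartheta_a}=e^{-\|\Pi-\Pi'\|^2/2}.$$

The entries of $\phi^{\otimes j}$ are polynomials of degree at most $2jn$. The unit vectors $\hat\phi^{\otimes j}$ therefore span a space of dimension at most $\mathcal R$. The Gram matrix $\mathsf G$ of $q$ separated ones satisfies

$$q^2=(\operatorname{tr}\mathsf G)^2\le\mathcal R\|\mathsf G\|^2\le\mathcal R\big(q+q^2e^{-js^2n/2}\big)\le\mathcal Rq+q^2/2 .$$

Hence $q\le2\mathcal R$. ∎

## D. Connectivity with Absolute Positional Encoding

### D.1 Proof of Theorem 3.1

**Step 1: near-optimal layers are close to the teacher.** Let $\mathcal L(\theta)\le\varepsilon\le1$, and fix $\delta\le1/(4\kappa)$. We apply the last assertion of Theorem 5.1 three times.

First apply it to $f^*-f_\theta$. For small $\varepsilon$, each $M_j^*$ is within $\delta$ of some $M_i$. Since $H=h$ and the teacher heads are separated, we may relabel so that $\|M_i-M_i^*\|<\delta$ for all $i$.

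The student heads are now separated by $1/(2\kappa)$, and their norms lie in $[1/(2\kappa),2\kappa]$. Applying the theorem to $f_\theta$ gives $\|B_i\|\le C$, with $C$ independent of $\delta$.

Finally, let $f'$ have matrices $M_i^*$ and $B_i$. Lemma A.1 gives $\|f'-f^*\|_{L^2}\le C\delta+\sqrt\varepsilon$. The map $f'-f^*$ has matrices $M_i^*$ and $B_i-B_i^*$, so a third application yields

$$\|M_i-M_i^*\|,\ \|B_i-B_i^*\|\le\omega:=C(\delta+\sqrt\varepsilon).$$

**Step 2: alignment.** Match the heads of $\theta^A$ and $\theta^B$ through the teacher. For each head,

$$M(t)=(1-t)M^A+tM^B-t(1-t)(Q^A-Q^BU)(K^A-K^BU^{-\top})^\top .$$

By Lemma D.1, we can choose $U$ so that $\|M(t)-M^*\|\le3\omega$ for all $t$. The same argument applies to $B^\top=VO^\top$. Lemma A.1 gives $\Lambda\le C\omega^2$. Choose $\delta$ small, and then $\varepsilon$ small. ∎

### D.2 A Lemma Concerning Matrix Factorizations

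The Procrustes computation in Step 2 is known from low-rank optimization (Ge et al., 2017).

**Lemma D.1.** *For any $Q^A,K^A,Q^B,K^B\in\mathbb R^{d\times d_h}$, with products $M^A=Q^A(K^A)^\top$ and $M^B=Q^B(K^B)^\top$,*

$$\inf_{U\in\mathrm{GL}(d_h)}\big\|(Q^A-Q^BU)(K^A-K^BU^{-\top})^\top\big\|\le2\|M^A-M^B\| .$$

*Proof.* **Step 1: balancing.** The expression is continuous, and it is invariant under a simultaneous change of basis. We may therefore replace each pair by any point in the closure of its orbit. Choose points of least norm. Stationarity gives $Q^\top Q=K^\top K$ for both pairs.

Let $Z=\begin{bmatrix}Q\\K\end{bmatrix}$ and $\mathsf J=\operatorname{diag}(I,-I)$, so that $Z^\top\mathsf JZ=0$. Put $P=Z_AZ_A^\top-Z_BZ_B^\top$. Then $\langle P,\mathsf JP\mathsf J\rangle=-2\|Z_A^\top\mathsf JZ_B\|^2\le0$. Hence

$$2\|P\|^2\le\|P-\mathsf JP\mathsf J\|^2=8\|M^A-M^B\|^2 .$$

**Step 2: rotation.** Multiply $Z_B$ on the right by an orthogonal matrix so that $Z_A^\top Z_B$ is symmetric positive semidefinite. Put $E=Z_A-Z_B$ and $S=Z_A+Z_B$. Then $P=(ES^\top+SE^\top)/2$, the matrix $S^\top E$ is symmetric, and $S^\top S\succeq E^\top E$. Therefore

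$$\|P\|^2=\tfrac12\operatorname{tr}(E^\top E\,S^\top S)+\tfrac12\operatorname{tr}\big((S^\top E)^2\big)\ge\tfrac12\|EE^\top\|^2 .$$

The off-diagonal blocks of $EE^\top$ are $(Q^A-Q^B)(K^A-K^B)^\top$ and its transpose. The claim follows. ∎

## E. Barriers with Relative Positional Encoding

For RoPE we use the following observation. For any $L+1$ of the angles, the vectors $(\cos r\varphi_j)_{r=0}^L$ form a basis of $\mathbb R^{L+1}$. This holds because $\cos r\varphi$ is a polynomial of degree $r$ in $\cos\varphi$.

Consequently, if $d_h\ge2(L+1)\rho$, there are $E_Q,E_K\in\mathbb R^{\rho\times d_h}$ with

$$E_QR^rE_K^\top=I_\rho\qquad(0\le r\le L). \tag{12}$$

To construct them, give each row its own $L+1$ planes, and solve $\sum_jc_j\cos r\varphi_j=1$ for $0\le r\le L$. At the first coordinate of plane $j$, place $c_j$ in $E_Q$ and $1$ in $E_K$. Set all other entries to zero.

It follows that RoPE realizes exactly every teacher that satisfies assumption 1 of Theorem 3.2.

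### E.1 Proof of Theorem 3.2

**Step 1: a family of minimizers.** Let $M_1^*=\mathsf U\Sigma\mathsf V^\top$ be a reduced singular value decomposition, of rank $\rho$. For $\gamma\in\mathrm{SO}(k)$, set

$$Q_1=\mathsf U\Sigma^{1/2}(\gamma\oplus I_{\rho-k})E_Q,\qquad K_1=\mathsf V\Sigma^{1/2}(\gamma\oplus I_{\rho-k})E_K .$$

Realize the rest of the teacher in a fixed way. By (12), the resulting layer $\theta(\gamma)$ has zero loss.

**Step 2: a low segment constrains the cross term.** Take $\delta'=1/(4\kappa)$ in (5). Suppose an aligned segment from $\theta(\gamma_A)$ to $\theta(\gamma_B)$ has loss below the resulting constant.

The open balls of radius $\delta'$ around the $2h$ matrices $\pm M_j^*$ are disjoint. Since $H=h$, (5) places every $M_{i,1}(t)$ in one of them at every time. By continuity, $M_{1,1}(t)$ stays in the ball around $M_1^*$. So head $1$ is matched with head $1$, and (2) at $t=1/2$ gives $\|\Xi_{1,1}-2M_1^*\|<1/\kappa$.

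Let $Z$ be the leading $k\times k$ block of $\Sigma^{-1/2}\mathsf U^\top\Xi_{1,1}\mathsf V\Sigma^{-1/2}$. By assumption 2, $\|Z-2I\|<\sqrt k$.

**Step 3: random pairs.** We have $Z=\gamma_BX+Y\gamma_B^\top$, where $(X,Y)$ lies in a space of dimension at most $2d_h$ that depends only on $\gamma_A$. Draw $\gamma_B$ from Haar measure, and apply Theorem 5.3 with $\nu=1$, $m=k$ and $\eta=1/2$. Its hypotheses hold if $c$ is small. Except with probability $e^{-c_0k^2}$, every such $Z$ satisfies

$$\|Z-2I\|^2\ge\|Z\|^2-2\sqrt k\,\|Z\|+4k\ge3k,$$

which contradicts Step 2. Now draw $\lfloor e^{c_0k^2/2}\rfloor$ independent rotations, and take a union bound over the pairs. ∎

### E.2 Proof of Theorem 4.1

Let $c_0,m_0$ be given by Theorem 5.3 for $\eta=1/(5\kappa^2)$. Since $1\le D\le ck^2$, taking $c$ small makes $k$ as large as we need.

**Step 1: a nearby symmetric teacher.** Put $m=\max\{m_0,\lceil8D/(c_0k)\rceil\}$, so that $m\le k$. Cut the first $m\lfloor k/m\rfloor$ indices into consecutive blocks of length $m$. Keep the $\nu=\lceil\lfloor k/m\rfloor/2\rceil$ blocks on which $s_a$ varies least. Then

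$$\nu m\ge k/4,\qquad2D\le c_0\nu m^2 .$$

The variations over all blocks sum to at most $\Delta/\sqrt k$. So the variation on each kept block is at most $\Delta/(\nu\sqrt k)$.

Define $f'$ by replacing $s_a$ with its block mean on each kept block. The change in $M_1^*$ has trace zero and squared norm at most $\Delta^2/\nu^2$. Lemma A.1 gives

$$\mathbb E\|f^*-f'\|^2\le C\Delta^2m^2/k^2. \tag{13}$$

**Step 2: training on the nearby teacher.** Let $\mathsf U_b$ and $\mathsf V_b$ have as columns the $u_a$ and the $v_a$ of the $b$-th kept block. Let $\mathcal E$ be the following event for $(\theta^A,\theta^B)$: for all $i,j$ and all $\Xi\in\mathcal S_{ij}$, at least half of the matrices $Z_b=\mathsf U_b^\top\Xi\mathsf V_b$ satisfy (3).

Let $\mathbb P'$ denote probability when the labels come from $f'$. Let $\gamma$ act by $\gamma_b\in\mathrm{SO}(m)$ on the kept blocks, and trivially elsewhere. Then $f'(\Omega_\gamma\mathbf x)=f'(\mathbf x)$, so rotating the tokens by $\Omega_\gamma$ preserves the law of the sample. By equivariance, $(\theta^A,\theta^B)$ has the same law as $(\theta^A,\Omega_\gamma\theta^B)$, with independent Haar matrices $\gamma_b$.

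For the latter pair, $Z_b=\gamma_bX_b+Y_b\gamma_b^\top$, where

$$X_b=\mathsf U_b^\top Q_j^BUR_1(K_i^A)^\top\mathsf V_b,\qquad Y_b=\mathsf U_b^\top Q_i^AR_1U'(K_j^B)^\top\mathsf V_b .$$

Given $\theta^A$ and $\theta^B$, these tuples range over a fixed space of dimension at most $2D$. Theorem 5.3 yields

$$\mathbb P'(\mathcal E^c)\le H^2e^{-c_0km/4}\le e^{-c_0km/8}. \tag{14}$$

**Step 3: change of measure.** The two samples together have Kullback–Leibler divergence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=N\sigma^{-2}\,\mathbb E\|f^*-f'\|^2$. The data-processing inequality gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(\mathcal E^c)\log\frac1{\mathbb P'(\mathcal E^c)}-\log2 .$$

By (13) and (14),

$$\mathbb P(\mathcal E^c)\le C\Big(\frac{N\Delta^2m}{\sigma^2k^3}+\frac1k\Big).$$

Since $m\le C(D+k)/k$, this is the bound in the theorem.

**Step 4: the event $\mathcal E$ forces a barrier.** The matrix $\Sigma_b=\mathsf U_b^\top M_1^*\mathsf V_b$ is diagonal, with entries in $[s_-,\kappa^2s_-]$, where $s_-=1/(\kappa\sqrt k)$.

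Suppose $\|Z_b-\Sigma_b\|\le\sqrt m\,s_-/2$. Then $\operatorname{tr}Z_b\ge ms_-/2$ and $\|Z_b\|\le2\kappa^2\sqrt m\,s_-$, which violates (3). On $\mathcal E$, every $\Xi\in\mathcal S_{ij}$ therefore satisfies

$$\|\Xi-M_1^*\|^2\ge\sum_b\|Z_b-\Sigma_b\|^2\ge\frac\nu2\cdot\frac{m}{4\kappa^2k}\ge\frac1{32\kappa^2}.$$

Corollary 5.2 gives $\Lambda\ge c$.

If $\Delta=0$, take $m=k$, $\nu=1$ and $f'=f^*$, and omit Steps 1 and 3. Step 2 then uses only independence and the stated invariance, and (14) gives the exponential bound. ∎

### E.3 Proof of Corollary 4.2

Assertions 2 and 3 follow from Theorems 3.1 and 4.1. For assertion 1 we use least squares over a net.

Let $\mathcal T$ be the set of teachers of Section 2 that satisfy the rank conditions. Take a finite $\varepsilon$-net $\mathcal N\subset\mathcal T$ for the Frobenius distance between their matrices, with $\log|\mathcal N|\le Cd^2\log(1/\varepsilon)$. Let $\varepsilon\to0$ so slowly that $\log|\mathcal N|=o(N)$. Let $\hat f\in\mathcal N$ minimize the empirical squared error, and let $f_0\in\mathcal N$ be nearest to $f^*$. With empirical norms and inner products,

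$$\|\hat f-f^*\|_N^2-2\sigma\langle\xi,\hat f-f^*\rangle_N\le\|f_0-f^*\|_N^2-2\sigma\langle\xi,f_0-f^*\rangle_N .$$

Conditionally on the inputs, a Gaussian union bound gives $|\langle\xi,f-f^*\rangle_N|\le o(1)\|f-f^*\|_N$ for all $f\in\mathcal N$, with probability tending to one. By Lemma A.1 and Markov's inequality, $\|f_0-f^*\|_N\to0$ in probability. Hence $\|\hat f-f^*\|_N\to0$ in probability.

The variables $\|f(\mathbf x)-f^*(\mathbf x)\|^2$ are non-negative and have uniformly bounded second moments. The empirical mean of each therefore falls more than $s$ below its expectation with probability at most $e^{-cNs^2}$. Another union bound shows that the population loss of $\hat f$ tends to zero, uniformly over $f^*\in\mathcal T$. Both encodings realize $\hat f$ exactly.

For RoPE, draw $\Omega$ from Haar measure on $\mathrm O(d)$, run this learner on the tokens $\Omega x_r$, and apply $\Omega^\top$ to its output. The resulting learner is equivariant. It remains consistent because $\mathcal T$ is invariant under rotations of the input. ∎

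### E.4 Proof of Proposition 4.3

In this proof, constants may depend on all dimensions and angles, but not on $\varepsilon,\gamma,\gamma'$.

Realize $M_1^*$ on $(L+1)k$ planes as in Appendix E.1. Take the columns of $V$ in the row space of $B_1^*$, so that $\Omega_\gamma V=V$. For each pair $(a,b)\in\{1,\dots,k\}^2$, reserve $L+1$ further planes. At the first coordinate of each, place the query column $\varepsilon u_a$ and the key column $\varepsilon v_b$. Set all other query and key columns to zero. Every $\Omega_\gamma\theta$ then has score matrices $M_1^*+O(\varepsilon^2)$.

Align with the identity on the unreserved planes, and with the real scalar $\zeta_j/\varepsilon^2$ on the reserved plane $j$. That plane contributes

$$\cos(r\varphi_j)\Big[\zeta_j\,(\Omega_{\gamma'}u_a)(\Omega_\gamma v_b)^\top+\varepsilon^4\zeta_j^{-1}(\Omega_\gamma u_a)(\Omega_{\gamma'}v_b)^\top\Big]$$

to $\Xi_{1,r}$. As $j$ varies, the coefficients of $\zeta_j$ form a basis of the sequences, indexed by $0\le r\le L$, with values in $\operatorname{span}\{u_av_b^\top\}$. The cross term of the unreserved planes is such a sequence.

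We can therefore choose bounded $\zeta_j$ so that this cross term and the terms linear in $\zeta_j$ add up to $2M_1^*$ for every $r$. Perturb each $\zeta_j$ by at most $\varepsilon^2$ to ensure $|\zeta_j|\ge\varepsilon^2$. Then $\Xi_{1,r}=2M_1^*+O(\varepsilon^2)$. By (2), $M_{1,r}(t)=M_1^*+O(\varepsilon^2)$ for all $t$. Apply Lemma A.1 and take $\varepsilon$ small. ∎

### E.5 A Bound for Coordinate-wise Optimizers

**Proposition E.1.** *Consider RoPE and a lookup with $\Delta=0$. Let $\theta^A,\theta^B$ be independent, and let the law of $\theta^B$ be invariant under $\Omega_\gamma$ for all signed permutations $\gamma$. There is $c=c(L,h,H,\kappa)>0$ such that, for every $b\ge1$, the following two conditions hold together with probability at most $8H^2\kappa^2b^4d_h/k^2$:*

**1.** *$\|Q\|_{\rm op}\|K\|\le b$ whenever $Q$ is a query matrix of one layer and $K$ is a key matrix of the other.*

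**2.** *Some alignment with $\|U\|_{\rm op},\|U^{-1}\|_{\rm op}\le b$ in every head keeps the loss below $c$ on the whole segment.*

This applies to Adam from a Gaussian initialization when the $u_a$ and $v_a$ are coordinate vectors.

*Proof.* Randomize $\theta^B$ by a uniform signed permutation $\gamma$. Use the notation of Step 2 in Appendix E.2, with a single block. Under condition 2, (6) with $\delta=1/(2\kappa)$ gives $|\operatorname{tr}Z|\ge\sqrt k/\kappa$ for some pair of heads.

Now $\operatorname{tr}Z=\langle\gamma,X^\top+Y\rangle$. The matrix $X^\top+Y$ has norm at most $2b^2$, and it lies in a space of dimension at most $2d_h$ that does not depend on $\gamma$. The projection of $\gamma$ onto that space must therefore have squared norm at least $k/(4\kappa^2b^4)$.

The entries of $\gamma$ are centered and uncorrelated, with variance $1/k$. So this squared norm has expectation at most $2d_h/k$. Markov's inequality and a union bound over the $H^2$ pairs finish the proof. ∎
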